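# Two-State Evolutionary Trees can be Learned in Polynomial Time Without Overestimating Any Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryan, Goldberg and Goldberg proved that every Two-State Markov Evolutionary Tree can be learned in polynomial time to within a small variation distance. A hypothesis with this guarantee may still generate impossible strings, and may overstate the probability of a rare event by an unbounded factor. We show that this can be avoided. From samples of an arbitrary two-state tree $M$ with unknown topology, our polynomial-time algorithm constructs a two-state tree $Q$ such that $Q(x)\le(1+\epsilon)M(x)$ for all $2^n$ strings $x$ simultaneously. No assumption is made about the transition matrices. The number of states is best possible: with three states, $\Omega(2^n)$ samples are needed, even if the topology is given and the running time is unlimited.

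## 1 Introduction

In Steel's General Markov Model [17], a letter from an alphabet of size $j$ is drawn at the root of a tree and passed down to the $n$ leaves. Each edge alters it according to its own stochastic matrix. The tree and its parameters form a *$j$-State Markov Evolutionary Tree*. As in [4], a *MET* is such a tree with $j=2$. We write $M(x)$ for the probability that the leaves of $M$ spell the string $x$, and $\mathrm{var}(M,M')=\sum_x|M(x)-M'(x)|$.

Cryan, Goldberg and Goldberg [4] showed how to PAC-learn METs, in the sense of Kearns et al. [11], with error measured by $\mathrm{var}$. By moving some parameters away from zero, they also made $\mathrm{KL}(M\|M')=\sum_xM(x)\ln(M(x)/M'(x))$ small. This protects against *under*estimated probabilities, on average, at the price of making every string possible.

We ask whether a learner can protect against *over*estimation, and do so for every string. Call a distribution $Q$ an *$\epsilon$-minorant* of $M$ if
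$$Q(x)\le(1+\epsilon)M(x)\qquad\text{for all }x .$$
The learner sees only polynomially many strings, so it must vouch for exponentially many that it has never seen. It must also do this when parts of the topology cannot be recovered from its samples. Our main result is that this is possible.

**Theorem 1** *There is an algorithm which, given $\epsilon,\delta\in(0,1)$ and samples from any $n$-leaf MET $M$, runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and constructs a MET $Q$ that is an $\epsilon$-minorant of $M$ with probability at least $1-\delta$.*

An $\epsilon$-minorant has $\mathrm{var}(M,Q)\le2\epsilon$. The reverse divergence $\mathrm{KL}(Q\|M)$ is at most $\epsilon$, as is the Rényi divergence of every order, including infinity. Moreover, $Q$ never generates a string that $M$ forbids. Every non-negative cost function, however large and even if chosen after seeing $Q$, has expectation at most $1+\epsilon$ times its true expectation.

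Theorem 1 follows from [4] and the following deterministic statement. It says that all the METs near a given one, whatever their topologies, have a common minorant.

**Theorem 2** *There is a constant $C$ and a polynomial-time algorithm which, given $\epsilon\in(0,1)$ and an $n$-leaf MET $M'$ with rational parameters, constructs a MET $Q$ with the following property. If $M$ is any MET whose marginal on each set of at most three leaves is within variation distance $(\epsilon/Cn^2)^{140}$ of that of $M'$, then $Q$ is an $\epsilon$-minorant of $M$.*

The exponent is large, and we claim only a polynomial bound. The number of states and the direction of the inequality, however, cannot be changed. The next theorem is proved in the Appendix.

**Theorem 3** *Let $n\ge3$. Consider algorithms with unlimited running time which may output any distribution $Q$ and must succeed with probability $2/3$.*

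*(a) Achieving $\mathrm{KL}(Q\|M)\le1/2$ for three-state trees $M$ requires at least $2^n/6$ samples, even on a known topology. So does finding a $1/2$-minorant.*

*(b) Achieving $M(x)\le2Q(x)$ for all $x$ requires $\Omega(2^{n/2})$ samples, even for two-state stars.*

Subsection 1.1 reviews earlier work, Subsection 1.2 outlines the proof, and Subsection 1.3 gives a companion result for mixtures.

### 1.1 Earlier Work and How It Relates to Ours

The algorithm of [4] handles all METs. For symmetric METs, Choo, Dagan, Daskalakis and Kandiros [3] reduced the number of samples to $O(n^{14}\log(n/\delta)/\epsilon^6)$, and bounded the variation distance in terms of pairwise marginals. Neither guarantee bounds the ratio $Q(x)/M(x)$.

Mossel and Roch [14] recover the topology and parameters for any fixed $j$, provided that determinants are bounded away from $0$ and $1$ and no state is very rare. When every parameter can be recovered, a minorant is obtained by rounding the estimates down and renormalising. Our difficulty lies in the trees for which recovery is impossible. Mossel and Roch also show that four-state trees are as hard to learn as noisy parities. That obstruction is computational, whereas Theorem 3(a) is statistical.

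One-sided error is an old theme in concept learning [15], and Theorem 3(a) uses the familiar fact that positive examples cannot locate a single missing point. For generative models, Hanneke, Kalai, Kamath and Tzamos [9] bound the total probability of invalid outputs using a validity oracle. Kalavasis, Li and Zampetakis [10] study efficient generation with few invalid outputs and broad coverage. Leland and Choi [12] bound the reverse KL divergence for deterministic probabilistic circuits of known structure. We know of no earlier pointwise guarantee, or reverse KL guarantee, for unrestricted METs.

### 1.2 An Outline of the Method

The algorithm of [4] partitions the leaves into *related sets*, with small covariances between different sets, and makes the sets independent. This can overestimate badly, even if the distribution of each set is known exactly.

For an example, take a complete binary tree of height $h$, and put $n=2^{h+1}$, $w=1/n$ and $a=w^2/4$. On each edge let the child be $1$ with probability $w$ if the parent is $1$, and with probability $a$ otherwise. Let $R$ be the likelihood ratio of state $1$ to state $0$ at a vertex, given that all leaves below it are $1$. If $R\ge1/a$ at both children, then $R\ge(w/2a)^2=1/a$ at the parent. Hence $R\ge1/a$ at the root.

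Now take a second copy with $0$ and $1$ interchanged, and give the two roots the same uniformly random state. Covariances between leaves in different halves are at most $n^{-2h}$. By [4, Lemma 30], polynomially many samples cannot distinguish this MET from the product of its halves. Yet the product overestimates the string $1\cdots10\cdots0$ by the factor $(1+R)^2/4R\ge n^2$. No transition probability here is smaller than $1/4n^2$.

Thus a vertex which has almost no influence on typical strings can have a large influence on others. Our main tool (Lemma 8) makes any chosen vertex constant by subtracting a suitable multiple of the identity from *every* transition matrix. The new tree lies pointwise below the old one, up to a factor controlled by the covariances of the chosen vertex. No covariance increases, so the operation can be repeated.

We apply it to a layer of vertices which are faint enough to be cheap, but still visible enough to have been learned. This makes the leaves independent of all much fainter vertices. In the analysis we condition on the faint vertices of the *target*. For most of their assignments, the conditional distribution of the leaves dominates nearly all of our hypothesis. Averaging over the assignments removes the need to know how those vertices are connected.

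### 1.3 Minorants and Mixtures of Product Distributions

A mixture of $k$ product distributions is a $k$-state tree with a star topology. Theorem 1 covers $k=2$. In the Appendix we show, by a different argument, that the obstruction in Theorem 3(a) does not arise for stars with a fixed number of states.

**Theorem 4** *For fixed $k$, an $\epsilon$-minorant of any mixture of $k$ product distributions on $\{0,1\}^n$ can be learned with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. The hypothesis is a sampler with polynomial expected running time, and need not itself be such a mixture.*

## 2 The Algorithm

We may assume that $n\ge2$ and that $\epsilon$ is rational. Put
$$\gamma=\frac{\epsilon}{Cn^2},\qquad \xi=\gamma^6,\qquad\beta=\gamma^{13},\qquad\tau=\gamma^{28},\qquad\eta=\tau^5 .$$
The constants hidden by $O(\cdot)$ are absolute, and the integer $C$ is chosen large compared with all of them.

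We regard a MET as a distribution on assignments $\sigma$ to all of its vertices, and write $M(\sigma_A)$ for the marginal on a set $A$. Any vertex can serve as the root [4, Observation 3]. By suppressing vertices and inserting identity edges, we assume that the topologies $T$ of $M$ and $T'$ of $M'$ have all internal degrees equal to three. Each has fewer than $2n$ vertices.

For vertices $u$ and $v$, let $c(u,v)=|\mathrm{cov}(\sigma_u,\sigma_v)|$ and $V(v)=c(v,v)\le1/4$. Primed quantities refer to $M'$. We use two standard observations, which hold in every MET.

**Observation 5** *If $m$ lies on the path from $u$ to $v$, then*
$$c(u,m)c(m,v)=V(m)c(u,v)\quad\text{and}\quad c(u,v)\le c(u,m)\le V(m).\tag{1}$$
*The equality also holds for signed covariances. For arbitrary $u,m,v$,*
$$c(u,m)c(m,v)\le V(m)c(u,v).\tag{2}$$

**Proof:** For (1), note that $\sigma_u$ and $\sigma_v$ are independent given $\sigma_m$. Their conditional means are affine in $\sigma_m$, with slopes in $[-1,1]$. For (2), let $a$ be the median of $u,m,v$. If $V(a)=0$, the left side is zero. Otherwise, by (1), it equals $c(u,v)c(a,m)^2/V(a)$, and Cauchy–Schwarz applies. □

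**Observation 6** *On assignments whose individual states have positive probability,*
$$M(\sigma)=\prod_vM(\sigma_v)\prod_{\text{edges }uv}\psi_{uv},\qquad
\psi_{uv}=\frac{M(\sigma_u,\sigma_v)}{M(\sigma_u)M(\sigma_v)},\qquad
|\psi_{uv}-1|=\frac{c(u,v)}{M(\sigma_u)M(\sigma_v)}.\tag{3}$$
*Deleting a factor $\psi_{uv}$ ("cutting" the edge) gives a MET with the same vertex marginals, in which the two sides are independent. Conditioning on restrictions of individual vertices or edges also gives a MET. Both operations take polynomial time.*

### 2.1 Step 1: Find a MET $M'$ which is close in variation distance

Theorem 1 of [4] gives an algorithm which runs in time $\mathrm{poly}(n,1/\eta,1/\delta)$ and, with probability $1-\delta$, returns a MET $M'$ with $\mathrm{var}(M,M')\le\eta$. We may take its parameters to be rational, by running it with accuracy $\eta/2$ and rounding.

The remaining steps are the algorithm of Theorem 2. From now on we assume only that the marginals of $M$ and $M'$ on at most three leaves are within $\eta$. Thus the means, covariances and third central moments of the leaves agree to within $O(\eta)$.

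### 2.2 Step 2: Form related sets and discard their rare patterns

Call a pair of distinct leaves *strong* if $c'(i,j)\ge\tau$. Following [4], the *related sets* are the components of the graph of strong pairs. In $M$, strong pairs have $c(i,j)\ge\tau/2$, and leaves in different related sets have $c(i,j)\le2\tau$.

For a related set $S$, let $T(S)$ and $T'(S)$ be the subtrees spanned by $S$, with degree-two vertices suppressed. If $|S|=1$, we regard the single vertex as an edge with one end.

The algorithm takes the marginal of $M'$ on $T'(S)$ and conditions it on the event that $M'(\sigma_e)\ge\xi$ for every edge $e$. This event has probability at least $1-8|S|\xi$. Call the resulting MET $N_S$.

The next lemma shows that $N_S$, including its hidden states, can be moved onto the true topology. It uses Steel's tree metric [17], Buneman's index [2] and a classical three-leaf formula (see [16, 4]). The principle that short distances determine long ones is familiar from [5, 13].

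**Lemma 7** *There is a distribution $\bar N_S$ on assignments to the vertices of $T(S)$ with the following properties.*

*(a) $N_S$ and $\bar N_S$ can be coupled so that they agree on $S$, and each vertex state of either tree is identically equal to some vertex state of the other, or identically equal to its complement.*

*(b) $M(\sigma)\ge(1-O(|S|\xi))\,\bar N_S(\sigma)$ for every assignment $\sigma$ to $T(S)$.*

*(c) If $\bar N_S(\sigma)>0$, then $M(\sigma_e)\ge\xi/2$ for every edge $e$ of $T(S)$.*

**Proof:** If $|S|=1$, take $\bar N_S=N_S$. Otherwise every edge of either tree lies on the path of a strong pair. By (1), all variances are at least $\tau/2$, all covariances are non-zero, and
$$d(u,v)=-\ln\frac{c(u,v)}{\sqrt{V(u)V(v)}}$$
is non-negative and additive along paths. The same holds for $d'$.

Relabel the states of the leaves, identically in both models, so that the pairs in a spanning tree of strong pairs have positive covariance. Signs multiply along paths. We can therefore relabel internal states so that all covariances in both trees are positive.

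*Distances.* Fix a strong pair $(i,j)$, and put $\phi(k)=\ln(c(i,k)/c(j,k))$ for $k\in S$. By (1), $\phi(k)$ depends only on the vertex of the $i$–$j$ path nearest to $k$. Take a chain $k=k_0,k_1,\dots,k_r=i$ of strong pairs, and let $t$ be the first index with $c'(k_t,i)\ge\tau^2/2$.

For $l<t$, the path from $k_l$ to $k_{l+1}$ avoids the $i$–$j$ path in both trees. Indeed, a common vertex would give $k_l$ and $i$ covariance at least $\tau^2$ in that tree, by (1) and (2), contradicting the choice of $t$. Hence $\phi(k)=\phi(k_t)$ and $\phi'(k)=\phi'(k_t)$. By (2) we also have $c'(k_t,j)\ge2\tau^3$. Therefore
$$|\phi(k)-\phi'(k)|=O(\eta/\tau^3)=O(\tau^2).$$
Summing these estimates along a chain of strong pairs starting at $k$ shows that $\ln(c(i,k)/V(k))$ agrees in the two models to within $O(n\tau^2)$, for every $i\in S$. So $|d-d'|\le\Delta$ on $S\times S$, where $\Delta=O(n\tau^2)$.

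*Topologies.* The Buneman index of a bipartition $A|B$ of $S$ is
$$\tfrac12\min_{a,a'\in A,\ b,b'\in B}\big(d(a,b)+d(a',b')-d(a,a')-d(b,b')\big).$$
If an edge induces $A|B$, the index equals its length. Otherwise the index is at most zero. The indices for $d$ and $d'$ differ by at most $2\Delta$.

Call an edge *common* if its bipartition occurs in both trees. Corresponding common edges have lengths within $2\Delta$, and all other edges have length at most $2\Delta$. Contracting the other edges turns $T(S)$ and $T'(S)$ into the same tree, since a tree is determined by its bipartitions [2]. Call the sets of vertices that are merged *blocks*. Each leaf is a block by itself, and every block has diameter $O(n\Delta)$.

*Vertex probabilities.* The transition matrix from $u$ to $v$ has determinant $c(u,v)/V(u)\ge e^{-2d(u,v)}$. Its off-diagonal entries are therefore at most $2d(u,v)$. So $p_v=\Pr(\sigma_v=1)$ varies by $O(n\Delta)$ within a block.

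Choose three common edges incident to an internal block. For each, take a strong pair crossing it, and choose the member on the far side from the block. This gives leaves $i,j,k$ whose median $m$ lies in the block in both trees. If $u$ and $v$ are the ends, in the block, of the edges leading to $i$ and $j$, then
$$c(i,j)=\frac{c(i,u)\,c(v,j)\,e^{-d(u,v)}}{\sqrt{V(u)V(v)}}\ge\tau^2/2 .$$
The same holds for the other two pairs, and in $M'$.

Let $w_i=c(i,m)/V(m)$, and define $w_j,w_k$ likewise. Then $c(i,j)=V(m)w_iw_j$, and the joint third central moment of the three leaves is $\kappa=V(m)(1-2p_m)w_iw_jw_k$. Consequently
$$1-2p_m=\frac{\kappa}{\sqrt{\kappa^2+4c(i,j)c(i,k)c(j,k)}} .$$
The right side agrees in the two models to within $O(\eta/\tau^3)$. Thus vertex probabilities in corresponding blocks agree to within $O(n^2\tau^2)$.

On a common edge we have $\Pr(\sigma_u=\sigma_v=1)=p_up_v+e^{-d(u,v)}\sqrt{V(u)V(v)}$. As variances are at least $\tau/2$, the two joint distributions on this edge agree to within $O(n^2\tau^{3/2})=O(\tau)$.

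*The copy.* The ends of a non-common edge disagree with probability $O(\Delta)<\xi$. So $N_S$ is supported on assignments which are constant on blocks. Copy these block values to $T(S)$ to define $\bar N_S$. Properties (a) and (c) follow.

For (b), root both trees at the same leaf, and write the probabilities of such an assignment under $M$ and $M'$ as products of transition probabilities. A non-common edge contributes at most $1$ in $M'$ and at least $1-O(\tau)$ in $M$. The factors for the root and the common edges are formed from probabilities which are at least $\xi$ in $M'$ and agree to within $O(\tau)$. Hence
$$M(\sigma)\ge(1-O(|S|\tau/\xi))\,M'(\sigma)\ge(1-O(|S|\xi))\,N_S(\sigma).\qquad\square$$

### 2.3 Step 3: For each related set, freeze a layer of vertices

We first describe the operation. It starts from the standard view of a two-state edge as either copying its input or drawing a fresh state (see [6]). Part (c) below is a pointwise counterpart of the variation distance bound in [4, Lemma 29].

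**Lemma 8** *Given a MET $N$ and a vertex $b$, one can construct in polynomial time a MET $\tilde N$ on the same tree with the following properties.*

*(a) $\sigma_b$ is constant in $\tilde N$.*

*(b) $\tilde c(u,v)\le c(u,v)$ for all vertices $u,v$, including $u=v$.*

*(c) For every set $A$ of vertices and every assignment $\sigma_A$,*
$$N(\sigma_A)\ge\Big(1-4\sum_{a\in A}c(b,a)\Big)\tilde N(\sigma_A).$$

**Proof:** Root the tree at $b$. Let $K_v$ be the transition matrix on the edge into $v$, let $w_v=K_v(1,1)-K_v(0,1)$, and let $p_v=N(\sigma_v=1)$. Relabel states so that $p_b\le1/2$ and every $w_v\ge0$. Define
$$\theta_b=2p_b,\qquad\theta_v=w_v\theta_u\quad\text{when $u$ is the parent of $v$}.$$
Since $c(b,v)$ is $p_b(1-p_b)$ times the product of the $w$'s on the path to $v$, we have $\theta_v\le4c(b,v)$.

In $\tilde N$, the root has state $0$ and the transition matrices are given by
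$$(1-\theta_v)\tilde K_v=K_v-\theta_vI.\tag{4}$$
These matrices are stochastic, because both diagonal entries of $K_v$ are at least $w_v\ge\theta_v$. If $\theta_v=1$, then all matrices from $b$ to $v$ are identities. In that case we take $\tilde K_v=I$, so that $\sigma_v$ is constant. Part (a) is immediate.

For (b), equation (4) gives $(1-\theta_v)\tilde w_v=(1-\theta_u)w_v$. As $\theta_u\ge\theta_v$, we get $0\le\tilde w_v\le w_v$. Induction from the root gives $(1-\theta_v)\tilde p_v=p_v-\theta_v/2$, that is,
$$(1-\theta_v)(\tilde p_v-\tfrac12)=p_v-\tfrac12 .$$
So no variance increases. Every covariance is the variance at the least common ancestor times the product of the $w$'s on the path. This proves (b).

For (c), define an operator on functions $F:\{0,1\}\to[0,\infty)$ by
$$E_\theta F=(1-\theta)F+\theta\min F .$$
It has two properties:
$$(E_\theta F)(E_\theta G)\le E_\theta(FG),\qquad\qquad \tilde K_vE_{\theta_v}F=E_{\theta_u}K_vF.\tag{5}$$
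For the first, observe that
$$(E_\theta F)(E_\theta G)=(1-\theta)FG+\theta\min F\min G-\theta(1-\theta)(F-\min F)(G-\min G),$$
and that $\min F\min G\le\min FG$. For the second, $K_vF$ is $w_vF$ plus a constant, so both sides equal $K_vF-\theta_v(F-\min F)$.

Fix $\sigma_A$. Let $A_v$ be the part of $A$ in the subtree rooted at $v$. Let $F_v(s)$ be the probability that this subtree, started in state $s$, produces the prescribed values on $A_v$. Define $\tilde F_v$ likewise. We claim that
$$\Big(\prod_{a\in A_v}(1-\theta_a)\Big)\tilde F_v\le E_{\theta_v}F_v.\tag{6}$$
The function $F_u$ is the product of the functions $K_vF_v$ over the children $v$ of $u$. If $u\in A$, there is a further factor $J$, the indicator of the prescribed state, and $E_{\theta_u}J=(1-\theta_u)J$. Apply $\tilde K_v$ to (6) for each child and use the second property in (5). Multiplying the results and using the first property gives (6) for $u$. This proves the claim by induction from the leaves.

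At the root,
$$E_{2p_b}F_b(0)=(1-2p_b)F_b(0)+2p_b\min F_b\le(1-p_b)F_b(0)+p_bF_b(1)=N(\sigma_A).$$
Since $\tilde F_b(0)=\tilde N(\sigma_A)$, part (c) follows. □

We call this operation *freezing* $b$. Define the *visibility* of a vertex $v$ of $N_S$ to be $\mathrm{vis}(v)=\max_{i\in S}c(v,i)$, computed in $N_S$ before any freezing. Call $v$

- *bright* if $\mathrm{vis}(v)\ge\gamma$,
- *dim* if $\gamma^4\le\mathrm{vis}(v)<\gamma$, and
- *dark* if $\mathrm{vis}(v)<\gamma^5$.

The remaining vertices form a buffer between the dim and the dark ones. In Step 3, the algorithm freezes the dim vertices of $N_S$ one at a time, in any order. Call the result $N_S^1$.

### 2.4 Step 4: For each related set, detach the bright vertices

Cut every edge of $N^1_S$ that has exactly one bright end. Then condition on the event that each vertex $v$ has a state with $N_S^1(\sigma_v)\ge2\gamma$. Call the resulting MET $Q_S$.

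**Lemma 9** *Let $D$ be the set of dark vertices of $N_S$. For all $x_S$ and $\sigma_D$,*
$$N_S(x_S,\sigma_D)\ge(1-O(|S|^2\gamma))\,Q_S(x_S)\,Q_S(\sigma_D).$$

**Proof:** By (2), any two vertices of $N_S$ satisfy $c(u,v)\,\mathrm{vis}(u)\le\mathrm{vis}(v)$. So a dim vertex has absolute covariance at most $\gamma$ with every member of $A=S\cup D$. By Lemma 8(b), this remains true throughout Step 3, and frozen vertices remain constant. There are at most $2|S|$ vertices, so Lemma 8(c) gives
$$N_S(\sigma_A)\ge(1-O(|S|^2\gamma))\,N^1_S(\sigma_A).$$

Consider an edge from a bright vertex $u$ to a vertex $v$ which is not bright. If $v$ is dim, the edge has covariance zero in $N_S^1$. Otherwise $\mathrm{vis}(v)<\gamma^4$, so $c(u,v)\le\gamma^3$ in $N_S$, and hence in $N^1_S$. By (3), each deleted factor $\psi_{uv}$ is at least $1-\gamma$ on the support of $Q_S$. The conditioning event has probability $1-O(|S|\gamma)$. Thus
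$$N^1_S(\sigma)\ge(1-O(|S|\gamma))\,Q_S(\sigma)\qquad\text{for all }\sigma.$$

In $Q_S$, the bright states are independent of the other states. A leaf which is not bright has variance less than $\gamma$, so one of its states has probability less than $2\gamma$ in $N_S^1$. Such a leaf is constant in $Q_S$. Therefore $x_S$ and $\sigma_D$ are independent in $Q_S$, and the lemma follows. □

To keep the numbers short, we round after each freezing. In the root distribution and in each matrix row, round the smaller entry down to a multiple of $2^{-L}$, where $L=\lceil6\log_2(1/\gamma)\rceil$, and raise the larger entry to compensate. This multiplies the probability of any assignment by at most $1+O(n\gamma^6)$. Constant vertices therefore stay constant, and the total change in any covariance due to rounding is $O(n^2\gamma^6)\le\gamma^4$. The proof of Lemma 9 is unaffected, apart from its constants. All other operations are exact.

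### 2.5 Step 5: Form $Q$ from the METs $Q_S$

Join the METs $Q_S$ below a new root, using transition matrices with equal rows. (If $Q_S$ is rooted at a leaf, first add a parent joined to it by an identity edge.) The resulting MET has
$$Q(x)=\prod_SQ_S(x_S).$$
Steps 2–5 depend only on $M'$ and $\epsilon$, and take polynomial time.

### 2.6 Proof of Theorems 1 and 2

It remains to account for the dependence between related sets in $M$. We start with a bound on the information that one vertex gives about a set of others.

**Lemma 10** *Let $\{u\}$, $A$ and $Y$ be disjoint sets of vertices of a MET $M$. Then*
$$\mathbb E\,\big\|M(\sigma_Y=\cdot\mid\sigma_u,\sigma_A)-M(\sigma_Y=\cdot\mid\sigma_A)\big\|_1\le4\sum_{y\in Y}c(u,y).$$

**Proof:** By continuity, assume that all assignments have positive probability. Relabel states so that all edge covariances are non-negative. Then $M$ and all of its conditionings on vertex states are log-supermodular. By the FKG inequality [8], increasing functions have non-negative covariance under each of them. In particular, for any set $B$, we have $\mathrm{cov}(\sigma_u,\sigma_y\mid\sigma_B)\ge0$, and the conditional means of $\sigma_u$ and $\sigma_y$ are increasing in $\sigma_B$. The law of total covariance now gives
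$$\mathbb E\,|\mathrm{cov}(\sigma_u,\sigma_y\mid\sigma_B)|\le c(u,y).$$

By Bayes' rule, the left side of the lemma is
$$2\,\mathbb E\,|\Pr(\sigma_u=1\mid\sigma_A,\sigma_Y)-\Pr(\sigma_u=1\mid\sigma_A)|.$$
Reveal the vertices of $Y$ one at a time. Revealing $y$ after a set $B$ changes the conditional probability of $\sigma_u=1$ by $2\,\mathbb E|\mathrm{cov}(\sigma_u,\sigma_y\mid\sigma_B)|$ in expected absolute value. Summing over $y$ proves the lemma. □

For each related set $S$, let $D(S)$ be the set of vertices of $T(S)$ which are dark in $\bar N_S$. The coupling in Lemma 7(a) preserves visibility, so the dark states of $N_S$ and $\bar N_S$ determine one another. Lemma 9 therefore gives a distribution $Q_S^*$ such that
$$\bar N_S(x_S,\sigma_{D(S)})\ge(1-O(|S|^2\gamma))\,Q_S(x_S)\,Q_S^*(\sigma_{D(S)}).\tag{7}$$

In the rest of this section, covariances are those of $M$. Let $Z$ be the union of all the sets $D(S)$ and the set of vertices $z$ of $T$ that have $c(z,i)<\beta$ for every leaf $i$.

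**Lemma 11** *For each related set $S$ there is a non-negative function $\mu_S$, with $\sum_{\sigma_Z}\mu_S(\sigma_Z)\ge1-O(|S|^2\gamma)$, such that*
$$M(x_S,\sigma_Z)\ge Q_S(x_S)\,\mu_S(\sigma_Z)\qquad\text{for all }x_S,\sigma_Z.$$

**Proof:** Write $D=D(S)$ and $Y=Z\setminus D$. We first show that
$$c(y,i)\le\beta\qquad\text{for all }y\in Y,\ i\in S.\tag{8}$$
Only the case $y\in D(S')$ with $S'\ne S$ needs proof. If $|S'|=1$, then $y$ is a leaf and $c(y,i)\le2\tau$. Otherwise $y$ lies on the path of a strong pair in $S'$. By (1), one member $j$ of this pair has $c(y,j)^2\ge V(y)\tau/2$. By (2),
$$c(y,i)\le\frac{2\tau V(y)}{c(y,j)}\le\sqrt{2\tau}\le\beta .$$

By Lemma 7(b), covariances on $T(S)$ under $M$ and $\bar N_S$ differ by $O(n\xi)\le\gamma^5/2$. So every vertex $u$ of $T(S)$ outside $D$ has $c(u,i)\ge\gamma^5/2$ for some $i\in S$. By (8), $Y$ therefore contains no vertex of $T(S)$. By (2) and (8), every such $u$ also satisfies
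$$c(u,y)\le\gamma^8\qquad\text{for all }y\in Y.\tag{9}$$

Since internal degrees in $T$ are three, each $y\in Y$ lies on, or hangs from, a unique edge $e$ of $T(S)$. Let $Y_e$ be the set of those belonging to $e$. For an assignment $\sigma$ to $T(S)$, the Markov property gives
$$M(\sigma,\sigma_Y)=M(\sigma)\prod_eM(\sigma_{Y_e}\mid\sigma_e).\tag{10}$$

Fix $\sigma_D$ with $\bar N_S(\sigma_D)>0$. Call an assignment $\alpha$ to the ends of $e$ *admissible* if it agrees with $\sigma_D$ and has $M(\sigma_e=\alpha)\ge\xi/2$. One exists by Lemma 7(c). Define
$$g_e(\sigma_{Y_e}\mid\sigma_D)=\min_{\alpha\text{ admissible}}M(\sigma_{Y_e}\mid\sigma_e=\alpha).$$
Let $\nu$ be the distribution of $\sigma_{Y_e}$ given only the ends of $e$ that lie in $D$. Apply Lemma 10 once for each end outside $D$, using (9). Since admissible assignments have probability at least $\xi/2$,
$$\sum_{\alpha\text{ admissible}}\|M(\sigma_{Y_e}=\cdot\mid\sigma_e=\alpha)-\nu\|_1\le\frac2\xi\cdot8|Y_e|\gamma^8=16|Y_e|\gamma^2 .$$
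Thus $g_e$ has total mass at least $1-16|Y_e|\gamma^2$. The product $G(\sigma_Y\mid\sigma_D)=\prod_eg_e$ has total mass at least $1-32n\gamma^2$. Put $G=0$ when $\bar N_S(\sigma_D)=0$; by (7), these $\sigma_D$ also have $Q^*_S(\sigma_D)=0$.

By (10) and Lemma 7(b) and (c),
$$M(\sigma,\sigma_Y)\ge(1-O(|S|\xi))\,\bar N_S(\sigma)\,G(\sigma_Y\mid\sigma_D).$$
Sum over the states outside $S\cup D$ and apply (7). This proves the lemma with
$$\mu_S(\sigma_Z)=(1-O(|S|^2\gamma))\,Q^*_S(\sigma_D)\,G(\sigma_Y\mid\sigma_D).\qquad\square$$

**Proof of Theorem 2:** For each vertex $v\notin Z$ choose a leaf $i$ with $c(v,i)\ge\beta$, taking $i=v$ if $v$ is a leaf. Label $v$ with the related set containing $i$.

Suppose that adjacent vertices $u,v\notin Z$ have different labels, given by leaves $i$ and $j$. Two applications of (2) give
$$\frac{c(u,v)}{V(u)V(v)}\le\frac{c(i,j)}{c(i,u)c(v,j)}\le\frac{2\tau}{\beta^2}=2\gamma^2 .$$
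Each state of a vertex has probability at least its variance, so $|\psi_{uv}-1|\le2\gamma^2$ by (3). Let $M^\circ$ be obtained from $M$ by cutting all such edges. Then $M$ and $M^\circ$ agree on every assignment to within a factor $1\pm O(n\gamma^2)$.

After these edges and the vertices of $Z$ are removed, each component has a single label. Hence the strings $x_S$ are independent under $M^\circ$, conditional on $\sigma_Z$.

By Lemma 11, there are functions $h_S\ge0$ with
$$M^\circ(x_S\mid\sigma_Z)\ge Q_S(x_S)\,h_S(\sigma_Z),\qquad\mathbb E_{M^\circ}h_S\ge1-O(|S|^2\gamma),$$
namely $h_S=(1-O(n\gamma^2))\,\mu_S(\sigma_Z)/M^\circ(\sigma_Z)$. Summing the first inequality over $x_S$ shows that $h_S\le1$. So for every $x$,
$$M^\circ(x)=\mathbb E\prod_SM^\circ(x_S\mid\sigma_Z)\ \ge\ Q(x)\,\mathbb E\prod_Sh_S\ \ge\ Q(x)\Big(1-\sum_S\mathbb E(1-h_S)\Big).$$
Since $\sum_S|S|^2\le n^2$, we conclude that
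$$M(x)\ge(1-O(n^2\gamma))\,Q(x)=(1-O(\epsilon/C))\,Q(x).$$
For a sufficiently large constant $C$, this gives $Q(x)\le(1+\epsilon)M(x)$. □

Theorem 1 follows from Step 1 and Theorem 2.

## 3 Appendix

### 3.1 Proof of Theorem 3

Let $U$ be the uniform distribution on $\{0,1\}^n$.

(a) Let $M_z$ be uniform on $\{0,1\}^n\setminus\{z\}$. To realise it with three states, draw $x$ from $U$. Let $h_i$ record whether the first disagreement between $x$ and $z$ occurs before position $i$, occurs at position $i$, or has not yet occurred. Then $h_1,\dots,h_n$ is a Markov chain. Given the chain, the $x_i$ are independent, and in the three cases $x_i$ is respectively uniform, $1-z_i$ or $z_i$. Conditioning $h_n$ to avoid the third state preserves this structure and yields $M_z$. The topology is a path with one leaf attached to each vertex, and does not depend on $z$.

If $\mathrm{KL}(Q\|M_z)\le1/2$, then $Q(z)=0$ and the support of $Q$ has size at least $e^{-1/2}(2^n-1)\ge2^{n-1}$. Choose $z$ uniformly. If the algorithm receives samples from $U$, its output is independent of $z$, so it meets these two conditions with probability at most $1/2$. Sequences of $m$ samples from $U$ and from $M_z$ can be coupled to agree except with probability $m2^{-n}$. Hence $2/3\le1/2+m2^{-n}$. Finally, a $1/2$-minorant has $\mathrm{KL}(Q\|M_z)\le\ln(3/2)<1/2$.

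(b) Let $\lambda=2^{-n/2}$. Let the target output $z$ with probability $\lambda$, and a uniform string otherwise. This is a two-state star. Success requires $Q(z)\ge\lambda/2$, which holds for at most a $2\lambda$ fraction of the strings $z$. The same coupling gives $2/3\le2\lambda+m\lambda$. □

### 3.2 Proof of Theorem 4

Here the constants in $O(\cdot)$ may depend on $k$, and we assume $n\ge2$. Let the target $P$ have weights $\rho_a$ and mean vectors $\mu_a\in[0,1]^n$, for $1\le a\le k$. We build a list of non-negative functions, one of which lies just below $P$, and take a pointwise minimum. The list follows the guess-and-solve approach of Feldman, O'Donnell and Servedio [7]. We twice use a basis of maximum volume, as in [1]. By Cramer's rule, every vector of the family from which such a basis is chosen has coefficients in $[-1,1]$.

*The list.* Let $\lambda>0$ be a parameter. Put $X_i=(\sqrt{\rho_a}\,\mu_a(i))_a\in\mathbb R^k$. For $i\ne j$ we have $X_i\cdot X_j=\Pr(x_i=x_j=1)$. Obtain estimates $G_{ij}$ of these numbers to within $\lambda^4$.

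Consider a basis of maximum volume among $X_1,\dots,X_n,\lambda^2e_1,\dots,\lambda^2e_k$, and let $J$ index the $X_j$ that it contains. Every $X_i$ is within $k\lambda^2$ of $W=\mathrm{span}\{X_j:j\in J\}$. The orthogonal projection of $e_a$ onto $W$ is $\sum_{j\in J}b_jX_j$ with $|b_j|\le k/\lambda^2$. Taking its inner product with $X_i$ gives
$$\sqrt{\rho_a}\,\mu_a(i)=\sum_{j\in J}b_jG_{ij}+O(\lambda^2)\qquad(i\notin J).$$
So if $\rho_a\ge\lambda^2$, then $\mu_a$ is within $t=O(\lambda)$, in every coordinate, of a vector $\nu_a$ of the following form. Outside $J$ it is a combination of the columns $G_{\cdot j}$, $j\in J$, with coefficients of size $O(\lambda^{-3})$. On $J$ its entries are in $[0,1]$. These at most $2k$ parameters can be taken to be multiples of $\lambda$.

List the functions
$$f(x)=\sum_a\hat\rho_a\prod_i\max\{0,\ x_i\nu_a(i)+(1-x_i)(1-\nu_a(i))-t\},$$
over all $J$ of size at most $k$, all such vectors $\nu_a$, and all weights $\hat\rho_a\in[0,1]$ that are multiples of $\lambda$. The list has size $\mathrm{poly}(n,1/\lambda)$. Rounding the true weights down, we see that some member satisfies $f\le P$ and $\|P-f\|_1\le\alpha$, where $\alpha=O(n\lambda)$.

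*The dimension.* The list spans a space of dimension at most $r=n^{O(k)}$, a bound independent of $\lambda$. Indeed, there are $n^{O(k)}$ choices of $J$. For each, the $2n$ hyperplanes on which a maximum switches branch divide the parameter space of $\nu_a$ into $n^{O(k)}$ cells. On each cell, the product is a polynomial of degree at most $n$ in at most $2k$ parameters, whose $n^{O(k)}$ coefficients are functions of $x$.

*The minimum.* For fixed $k$, the algorithm of [7] finds, in polynomial time and with high probability, a mixture $P'$ of $k$ product distributions with $\|P-P'\|_1\le\alpha$. Each listed $f$ can be evaluated and has known total mass, and we can sample in proportion to $f+P'$. We can therefore estimate $\|f-P'\|_1$ to within $\alpha$. Keep those $f$ whose estimate is at most $3\alpha$, and let $g$ be their pointwise minimum. The member lying below $P$ is kept, so $g\le P$.

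Every kept function has $\|f-P'\|_1\le4\alpha$. Choose a basis of maximum volume among the differences $f-P'$. It has at most $r+1$ members, and the sum of their absolute values bounds every kept $|f-P'|$ pointwise. Hence
$$\sum_xg(x)\ge1-4\alpha(r+1).$$
For a suitable $\lambda=\epsilon/n^{O(k)}$, this is at least $1/(1+\epsilon)$. Then $Q=g/\sum_xg(x)$ is an $\epsilon$-minorant of $P$. To sample from $Q$, fix a kept $f$, draw $x$ in proportion to $f$, and accept with probability $g(x)/f(x)$. The expected number of attempts is bounded. □
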